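\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\trust}{\textsc{Trust}}
\newcommand{\cover}{\textsc{Cover}}
\newcommand{\tac}{\textsc{Trust-and-Cover}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\predO}{\hat{\mathbf{O}}}
\newcommand{\predI}{\hat{\mathbf{I}}}

\title{The Exact Consistency--Robustness Frontier\\ of Online Interval Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online interval scheduling problem of Lipton and Tomkins: intervals arrive by release time, decisions are final, and the value of a schedule is its total length. We determine exactly what randomized algorithms can achieve, with and without predictions.

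Our main result is the complete trade-off between consistency and robustness. For lengths in $[1,\Delta]$ with $\Delta>1$, a $C$-consistent and $R$-robust algorithm exists if and only if
\[
R\ge 2+\ln\Delta \qquad\text{and}\qquad \frac1C+\frac1R\Big(\ln\Delta+\frac1{\Delta+1}\Big)\le 1 .
\]
There are no additive terms. The algorithm uses one predicted bit per interval, while the lower bound holds even if the entire input is predicted in advance. The same algorithm has the best guarantee that is affine in the prediction error.

Without predictions, we show that the optimal competitive ratio is $2+\ln\Delta$ on every number of machines, and we characterize the guarantees that are achievable when $\Delta$ is unknown.
\end{abstract}

\section{Introduction}

In online interval scheduling, requests for a machine arrive over time. Each request asks for the machine immediately and for a stated duration, and it must be granted or refused on the spot. The goal is to keep the machine busy for as long as possible. Lipton and Tomkins~\cite{LT} introduced this problem in 1994, and it is the basic model for renting out a reusable resource. Its difficulty is governed by the ratio $\Delta$ between the longest and the shortest duration. Deterministic algorithms lose a factor linear in $\Delta$, and randomized algorithms lose a logarithmic factor.

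Predictions offer a way around these losses. An algorithm that uses them is judged by its \emph{consistency}, the competitive ratio when they are right, and by its \emph{robustness}, the competitive ratio when they are arbitrary. Antoniadis, Shahheidar, Shahkarami and Soltani~\cite{ASSS} studied the trade-off between the two in this model. Their \textsc{Trust-and-Switch} framework turns a $\theta$-competitive algorithm into a $1$-consistent one with $|\opt|\le\theta\cdot|\alg|+2k$, where $k$ is the largest length. They proved matching deterministic bounds for instances with two distinct lengths and left a gap for general instances. Their randomized algorithm \textsc{SmoothMerge} needs no additive term and degrades smoothly with the error, but its robustness guarantee is linear in $\Delta$.

The central question has thus remained open: which pairs of consistency and robustness are achievable on general instances? An exact answer must include the optimal competitive ratio without predictions, for which the known upper and lower bounds do not match either. We settle both questions for every $\Delta>1$.

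\subsection{Our Results and Techniques}

\paragraph{The \cover\ Algorithm.}
We first solve the problem without predictions, on any number of identical machines. Let $g$ be non-increasing and continuous at $1$. We prove that some algorithm obtains a $g(\Delta)$ fraction of the optimum for all $\Delta$ simultaneously if and only if
\[
\int_1^\infty \sup_{1\le v\le u}(1+v)\,g(v)\;\frac{du}{u^2}\le 1
\]
(Theorem~\ref{thm:classic}). For known $\Delta$, the optimal ratio is therefore $2+\ln\Delta$. Earlier upper bounds include $3(1+\ln\Delta)$~\cite{GG}, and $4+\ln\Delta$ in the limit of many machines~\cite{EFKN}. The idea is to compete with the \emph{union} of the intervals rather than with the optimum.

\paragraph{The \tac\ Algorithm.}
Our main result, Theorem~\ref{thm:main}, is that for $R\ge2+\ln\Delta$ the best consistency of an $R$-robust algorithm on one machine is
\[
C=\frac{R}{R-\ln\Delta-\frac1{\Delta+1}} .
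\]
Flipping a coin between the predicted schedule and \cover\ gives this formula with $1$ in place of $\frac1{\Delta+1}$. The coin flip is thus of the right order, but it gains nothing from predictions at $R=2+\ln\Delta$. In fact, at that point accurate predictions improve the ratio by the factor $2-\frac1{\Delta+1}$, \emph{at no cost in the worst case}.

The difficulty is that an optimally robust algorithm has no capacity to set aside for predictions. \tac\ lets each unpredicted interval claim as little of the time axis as robustness allows, and it credits the value of the predicted intervals against future claims. We prove that the capacity saved in this way pays for the predicted interval at every moment, even if the prediction fails while that interval is running.

\paragraph{Smoothness and Additive Guarantees.}
With $\eta$ denoting the prediction error of~\cite{ASSS}, our $R$-robust algorithm also satisfies
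\[
\E[|\alg|]\ge\Big(\lambda\,(1-\eta)+\frac1R\Big)\cdot|\opt|,\qquad \lambda=1-\frac{2+\ln\Delta}{R},
\]
and no algorithm achieves this with a larger $\lambda$ (Proposition~\ref{prop:smooth}). If an additive term is allowed, then $1$-consistency is compatible with $|\opt|\le(2+\ln\Delta)\cdot\E[|\alg|]+k$ on general instances, and both terms are optimal (Proposition~\ref{prop:additive}).

\subsection{Related Work}

\paragraph{Online Interval Scheduling.}
Lipton and Tomkins~\cite{LT} proved a logarithmic lower bound and gave an $O((\log\Delta)^{1+\epsilon})$-competitive algorithm for unknown $\Delta$, whose acceptance probabilities come from a convergent series. Faigle, Garbe and Kern~\cite{FGK} refined their results and extended them to several machines. For known $\Delta$, the problem has been studied as online reservation~\cite{GG} and as $k$-rental with variable durations~\cite{NSBT}. Ekbatani, Feng, Kash and Niazadeh~\cite{EFKN} identified the leading term $\ln\Delta$ for large capacities, in a more general model with compatibility constraints; see also~\cite{CWZZ}. The lower bound $2+\ln\Delta$ already appears in~\cite{GG,EFKN}. Our contribution for known $\Delta$ is the matching algorithm.

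We use two existing tools. Accepting just enough to maintain a target ratio is the threat-based principle from one-way trading~\cite{EFKT,Lin}. Rounding a fractional solution on one machine by conditioning on availability is standard; see~\cite{NSBT}.

\paragraph{Learning-augmented Algorithms.}
Consistency and robustness go back to~\cite{LV,PSK}. Optimal trade-offs between them are known for several problems, including ski rental~\cite{WZ}, one-way trading~\cite{Sun} and two-stage matching~\cite{JM}. One-way trading is the closest to our problem, and its increasing price sequences reappear in our lower bounds. However, a trader spends the budget once, whereas our machine is reused.

\paragraph{Online Interval Scheduling with Predictions.}
We adopt the model, the error measure and the idea of a trust phase from~\cite{ASSS}. Boyar, Favrholdt, Kamali and Larsen~\cite{BFKL} maximize the number of accepted intervals and obtain an almost optimal randomized trade-off. Karavasilis~\cite{Kar} and Han~\cite{Han} study binary predictions under arbitrary arrival order, and their trade-offs rely on revoking accepted intervals. The coin flip between a trusting and a robust algorithm is common in this literature; see, for example,~\cite{Han}.

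\section{Preliminaries}

An instance $\I$ is a finite sequence of half-open intervals $I_j=[r_j,d_j)$ with lengths $l_j=d_j-r_j>0$ and release times $r_1\le r_2\le\cdots$. The intervals are revealed one at a time, also in case of ties, and their number is unknown. Each one is accepted or rejected irrevocably on arrival. The accepted set must be \emph{feasible}, that is, pairwise disjoint. We write $|\alg(\I)|$ for its total length and $|\opt(\I)|$ for the maximum total length of a feasible set. The instance does not depend on the random choices of the algorithm. In Section~\ref{sec:cover} only, there are $m\ge1$ machines, each of which runs a feasible set, and each interval is used at most once.

We write $k$ for the largest length in $\I$, and $\Delta(\I)$ for the ratio of the largest to the smallest length. An interval is \emph{active} at time $t$ if it contains $t$. For $X\subseteq\mathbb R$, the symbol $|X|$ denotes Lebesgue measure, and $z^+=\max\{z,0\}$.

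\paragraph*{Prediction Setup.}
We consider both prediction models of~\cite{ASSS}.
\begin{itemize}
\item \textbf{Predictions $\predO$:} Each $I_j$ arrives with a bit $\hat o_j$. The prediction is accurate if the intervals with $\hat o_j=1$ form an optimal solution.
\item \textbf{Predictions $\predI$:} An entire predicted instance is given in advance. It is accurate if it equals $\I$. Otherwise it may differ in any way, including in the number of intervals.
\end{itemize}
An algorithm for $\predO$ also works for $\predI$, since the bits can be read off an optimal solution of the predicted instance. The algorithm \trust\ accepts $I_j$ whenever $\hat o_j=1$ and the machine is free. The \emph{prediction error} is $\eta=1-|\trust|/|\opt|$.

\paragraph*{Performance Metrics.}
An algorithm is \emph{$R$-robust} if $|\opt|\le R\cdot\E[|\alg|]$ for all instances and predictions; without predictions we call it \emph{$R$-competitive}. It is \emph{$C$-consistent} if $|\opt|\le C\cdot\E[|\alg|]$ whenever the prediction is accurate.

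\paragraph*{Fractional Algorithms.}
A \emph{fractional algorithm} deterministically gives each arriving interval a \emph{weight} $x_j\ge0$. Its \emph{value} is $\sum_jx_jl_j$. Its \emph{load} at time $t$ is the total weight of the intervals active at $t$.

\begin{lemma}\label{lem:round}
If a fractional algorithm always has load at most $c$, then some randomized algorithm on one machine accepts each $I_j$ with probability exactly $x_j/c$.
\end{lemma}
\begin{proof}
Let $w$ be the total weight of the earlier intervals that contain $r_j$. At most one of them is accepted, so by induction the machine is free with probability $1-w/c\ge x_j/c$. If it is free and $x_j>0$, accept $I_j$ with probability $x_j/(c-w)$.
\end{proof}

We will repeatedly use the following identity. For finitely many $x_i\ge0$ and $l_i\ge1$,
\begin{equation}\label{eq:abel}
\sum_i x_i=\int_1^\infty N(u)\,\frac{du}{u^2},\qquad\text{where } N(u)=\sum_{i:\,l_i\le u}x_il_i .
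\end{equation}
It holds because $\int_l^\infty u^{-2}\,du=1/l$.

\section{Warm-up: The \cover\ Algorithm}\label{sec:cover}

In this section there are no predictions. Fix a non-increasing function $g:[1,\infty)\to[0,1]$ that is continuous at $1$, and let
\[
\Gamma(u)=\sup_{1\le v\le u}(1+v)\,g(v).
\]

\paragraph{\cover.}
Let $U_j=|I_1\cup\dots\cup I_j|$ and $g_j=g(\Delta(I_1,\dots,I_j))$. Starting from $A_0=U_0=0$, the fractional algorithm \cover\ sets
\[
A_j=\max\{A_{j-1},\,g_jU_j\},\qquad x_j=\frac{A_j-A_{j-1}}{l_j}.
\]
Its value after $j$ intervals is $A_j\ge g_jU_j$. While $g_j$ stays at its initial value, the weight of an interval is simply proportional to the fraction of it that no earlier interval covers.

\begin{lemma}\label{lem:coverload}
The load of \cover\ never exceeds $\int_1^\infty\Gamma(u)\,u^{-2}\,du$.
\end{lemma}
\begin{proof}
The sequence $g_j$ is non-increasing, so $A_{j-1}\ge g_jU_{j-1}$ and $x_jl_j\le g_j(U_j-U_{j-1})$. In particular $x_j\le g_j$. Moreover, if $x_j>0$, then $I_j$ lies in no earlier interval, so $d_j$ exceeds all earlier deadlines.

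Fix $t$, and consider the intervals of positive weight that are active at $t$. Index them by $1,\dots,q$ in order of arrival, each keeping its values of $U$, $A$ and $g$. Then $t<d_1<\dots<d_q$, and hence $d_s-d_1<l_s$ for every $s$. The weights are invariant under scaling, so assume that the shortest of these $q$ intervals has length $1$.

Every point that enters the union after interval $1$ and up to interval $s$ lies in $[d_1,d_s)$. Thus $U_s\le U_1+d_s-d_1$. Using $U_1\ge1$ and $g_1\ge g_s$, we get
\[
T_s:=x_1+\sum_{i=2}^s x_il_i\le g_1+g_sU_s-g_1U_1\le g_s\,(1+d_s-d_1).
\]
We claim that $T_s\le\Gamma(l_s)$. If one of the intervals $1,\dots,s$ has length $1$, then $g_s\le g(l_s)$, and so $T_s\le g(l_s)(1+l_s)$. Otherwise some $i>s$ has $l_i=1$. Then $d_s-d_1<d_i-d_1<1$, and so $T_s\le2g(1)=\Gamma(1)$.

Apply~\eqref{eq:abel} with $l_1$ replaced by $1$. Given $u\ge1$, let $s$ be the last index that contributes to $N(u)$. If $s=1$, then $N(u)=x_1\le\Gamma(u)$. Otherwise $N(u)\le T_s\le\Gamma(l_s)\le\Gamma(u)$. The lemma follows.
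\end{proof}

\begin{lemma}\label{lem:machines}
If $\int_1^\infty\Gamma(u)\,u^{-2}\,du\le1$, then for every $m$ some algorithm on $m$ machines satisfies $\E[|\alg(\I)|]\ge g(\Delta(\I))\cdot|\opt(\I)|$ for all $\I$.
\end{lemma}
\begin{proof}
We route every interval to one machine. The \emph{reach} of a machine is the largest deadline routed to it so far, or $-\infty$ if there is none. Route $I_j$ to a machine of smallest reach. Each machine runs \cover\ on the intervals routed to it and rounds by Lemma~\ref{lem:round}.

Say that a machine \emph{sees} a point $t$ if some interval routed to it contains $t$. When an interval containing $t$ arrives, a machine sees $t$ exactly if its reach exceeds $t$. So the interval goes to a machine that does not yet see $t$, if there is one. Hence a point that lies in $n_t$ intervals is finally seen by $\min\{m,n_t\}$ machines. Since $g$ is non-increasing,
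\[
\E[|\alg(\I)|]\ge g(\Delta(\I))\int\min\{m,n_t\}\,dt\ge g(\Delta(\I))\cdot|\opt(\I)|.\qedhere
\]
\end{proof}

\subsection{Tightness}

For $1<\mu_i<\dots<\mu_1\le\ell_1<\dots<\ell_s$, consider the sequence
\[
[0,\mu_1),\ \dots,\ [0,\mu_i),\quad [\mu_i,\mu_i+\ell_1),\ \dots,\ [\mu_i,\mu_i+\ell_s),
\]
with every interval repeated $m$ times. We call it a \emph{staircase of height $\ell_s$}. Its lengths lie in $[1,\ell_s]$, and its optimum is at least $m(1+\ell_s)$.

\begin{lemma}\label{lem:stair}
Let $\varphi:(1,\infty)\to[0,\infty)$. Suppose that for all $\ell>1$, an algorithm has expected value at least $m\,\varphi(\ell)$ on every staircase of height $\ell$. Then
\[
\int_1^\infty\sup_{1<\ell\le u}\varphi(\ell)\;\frac{du}{u^2}\le1 .
\]
\end{lemma}
\begin{proof}
Fix a grid $1<\ell_1<\dots<\ell_q$ and numbers $\ell_1\ge\mu_1>\dots>\mu_n>1$. Let the weight of an interval be the expected number of its accepted copies, divided by $m$. On the input $[0,\mu_1),\dots,[0,\mu_n)$ the weights sum to at most $1$. So some $[0,\mu_i)$ has weight at most $1/n$.

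Now present the staircase with this $i$ and with $s=q$. All its intervals other than $[0,\mu_i)$ contain the point $\mu_i$, so the total weight is at most $1+1/n$. For every $s\le q$, a prefix of this input is a staircase of height $\ell_s$. Thus $N(\ell_s)\ge\varphi(\ell_s)$ in~\eqref{eq:abel}. Letting $n\to\infty$ gives
\[
\int_{\ell_1}^\infty\max_{s:\,\ell_s\le u}\varphi(\ell_s)\;\frac{du}{u^2}\le1 .
\]
Finally, let the grids increase to a countable set over which $\varphi$ has the same supremum on $(1,u]$ for every rational $u$. The integrands increase to the integrand of the lemma almost everywhere, and monotone convergence applies.
\end{proof}

Taking $\varphi(\ell)=(1+\ell)g(\ell)$ gives the converse of Lemma~\ref{lem:machines}, since $g$ is continuous at $1$. We have proved the following.

\begin{theorem}\label{thm:classic}
For every $m\ge1$, there is a randomized algorithm on $m$ machines with $\E[|\alg(\I)|]\ge g(\Delta(\I))\cdot|\opt(\I)|$ for all $\I$ if and only if $\int_1^\infty\Gamma(u)\,u^{-2}\,du\le1$.
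\end{theorem}

\begin{corollary}\label{cor:classic}
For every $\Delta>1$ and $m\ge1$, the optimal randomized competitive ratio for lengths in $[1,\Delta]$ on $m$ machines is $2+\ln\Delta$.
\end{corollary}
\begin{proof}
Let $g=1/R$ on $[1,\Delta]$ and $g=0$ elsewhere. Then $\Gamma(u)=(1+\min\{u,\Delta\})/R$, and the integral equals $(2+\ln\Delta)/R$. The lower bound only needs staircases of height at most $\Delta$.
\end{proof}

\section{The \tac\ Algorithm}\label{sec:tac}

From now on there is one machine, and all lengths lie in $[1,\Delta]$ for a known $\Delta>1$. Define
\[
c_\Delta=2+\ln\Delta,\qquad \kappa=\frac{\Delta}{\Delta+1},\qquad \psi(s)=\int_0^s\frac{du}{\max\{1,u\}} .
\]
The function $\psi$ is increasing and concave, and $\psi(s)=1+\ln s$ for $s\ge1$. In particular, $c_\Delta=1+\psi(\Delta)$. In this section we design a fractional algorithm of load at most $c_\Delta$. Its value is always at least $|\opt|$, and it is at least $(1+\kappa)|\opt|$ under accurate predictions.

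The algorithm uses two benchmarks. Let $F(u)$ be the maximum total length of a feasible set whose deadlines are at most $u$. Let $H(u)$ be the maximum, over all feasible sets, of the amount of time before $u$ that the set covers. Both depend only on intervals released before $u$, and both can be computed by dynamic programming. We have $F\le H$, and $H$ is non-decreasing and $1$-Lipschitz.

\paragraph{\tac.}
The algorithm maintains a set $Z\subseteq\mathbb R$ of \emph{claimed} points, the total length $P$ of the \emph{trusted} intervals, and the value $b$ earned from them. Initially $Z=\emptyset$ and $P=b=0$. We write
\[
B(u)=b+|Z\cap(-\infty,u)|,\qquad A=b+|Z|,\qquad S=A-P .
\]
Here $A$ is the current value, and $S$ is its \emph{surplus} over the trusted length.

The algorithm starts in the \emph{trust phase}. When $I_j$ arrives, it first tests whether
\begin{equation}\label{eq:test}
F(r_j)>P,\qquad\text{or}\qquad \hat o_j=1\text{ and $I_j$ intersects a trusted interval}.
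\end{equation}
If so, it moves permanently to the \emph{independent phase}. It then processes $I_j$ as follows.
\begin{itemize}
\item If $\hat o_j=1$ and the algorithm is in the trust phase, then $I_j$ is \emph{trusted}. Its weight is
\[
x_j=1+y_j,\qquad\text{where } y_j=\frac{(\kappa(P+l_j)-S)^+}{l_j}.
\]
Then $P$ increases by $l_j$, and $b$ increases by $x_jl_j$.
\item Otherwise $I_j$ is \emph{ordinary}. Let $h_j=\min\{H(r_j),P\}$ in the trust phase, and $h_j=H(r_j)$ in the independent phase. Let $s_j\in[r_j,d_j]$ be the largest point such that adding $[s_j,d_j)$ to $Z$ results in
\begin{equation}\label{eq:demand}
B(d_j)\ge h_j+l_j .
\end{equation}
Add $[s_j,d_j)$ to $Z$. We say that $I_j$ \emph{owns} the points that are new in $Z$. Its weight $x_j$ is their measure divided by $l_j$.
\end{itemize}
The function $B$ is non-decreasing and $1$-Lipschitz in $u$, and it only grows as intervals arrive. If an ordinary interval has positive weight, then~\eqref{eq:demand} holds with equality right after it is processed.

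\subsection{Value of the Solution}

\begin{lemma}\label{lem:value}
The algorithm is well defined and has the following properties.
\begin{itemize}
\item[(a)] $H(u)\le B(u)$ once all intervals released before $u$ are processed. Hence $A\ge|\opt|$ at the end.
\item[(b)] $S$ never decreases, and $S\ge\kappa P$ always. Every trusted $I_j$ has $y_j\le\kappa$. If $y_j>0$, then $S=\kappa P$ right after $I_j$ is processed.
\item[(c)] If the prediction is accurate, then~\eqref{eq:test} never holds, and $A\ge(1+\kappa)|\opt|$ at the end.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We show by induction that, once $I_j$ is processed,
\begin{equation}\label{eq:inv}
B(u)\ge F(r_j)+\min\{u,d_j\}-r_j\qquad\text{for all }u\ge r_j .
\end{equation}
This implies (a): given a feasible set, apply~\eqref{eq:inv} to its last interval released before $u$.

If $I_j$ is trusted, then $F(r_j)\le P$ before the update, so $b\ge P\ge F(r_j)+l_j$ after it. Let $I_j$ be ordinary. By induction, $h_j\le H(r_j)\le B(r_j)$. So adding all of $I_j$ to $Z$ satisfies~\eqref{eq:demand}, and $s_j$ exists. In both phases $h_j\ge F(r_j)$. Now~\eqref{eq:inv} follows from~\eqref{eq:demand}, as $B$ is non-decreasing and $1$-Lipschitz.

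(b) An ordinary interval raises $S$ by $x_jl_j$ and leaves $P$ unchanged. A trusted interval raises $S$ by $y_jl_j$, which is the least amount that maintains $S\ge\kappa P$. This amount is at most $\kappa l_j$.

(c) Suppose that the prediction is accurate and that~\eqref{eq:test} first holds at $I_j$. The predicted intervals are disjoint, so $F(r_j)>P$. The predicted intervals that arrived before $I_j$ have total length $P$, and all others start at or after $r_j$. Replacing the former by a set that attains $F(r_j)$ improves an optimal solution, a contradiction. Thus $P=|\opt|$ at the end, and $A=P+S\ge(1+\kappa)P$.
\end{proof}

\subsection{Bounding the Load}

Give each claimed point a \emph{cost}, equal to the reciprocal of the length of its owner. The weight of an ordinary interval is then the integral of the cost over the points it owns.

\begin{lemma}\label{lem:outside}
If no trusted interval is active at $t$, then the load at $t$ is at most $c_\Delta$.
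\end{lemma}
\begin{proof}
Consider the points owned by intervals active at $t$. The owner of such a point $z\ge t$ has length at least $\max\{1,z-t\}$, and $z-t<\Delta$. So these points have total cost at most $\psi(\Delta)$.

For the points before $t$, let $I_i$ be the last active interval that owns one. Every earlier active interval $I_j$ has $s_j>r_i$, since otherwise $[r_i,t)$ would have been claimed before $I_i$ arrived. So all these points lie in $[r_i,t)$. Their owners have length greater than $t-r_i$, and thus their total cost is at most $1$.
\end{proof}

The main task is to bound the load while a trusted interval is active. We first show that points are claimed from left to right during the trust phase.

\begin{lemma}\label{lem:order}
Let $I_j$ be an ordinary interval of positive weight that is processed in the trust phase, and let $S_j$ be the surplus right afterwards.
\begin{itemize}
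\item[(a)] All previously claimed points lie to the left of $s_j$, and $S_j\le l_j$.
\item[(b)] Every trusted interval that arrives after $I_j$ starts at or after $d_j-S_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For every ordinary interval $I_i$ of the trust phase, define
\[
e_i=r_i+P-h_i=\max\{r_i,\ P+r_i-H(r_i)\},
\]
with $P$ taken at its arrival. Condition~\eqref{eq:demand} then reads $B(d_i)-P\ge d_i-e_i$. The sequence $e_i$ is non-decreasing, because $P$ and $u-H(u)$ are.

(a) Suppose that $Z\ne\emptyset$ when $I_j$ arrives, and let $I_i$ be the last interval that claimed points. By induction, $\sup Z=d_i$. Also $B(d_i)-P=S\ge S_i\ge d_i-e_i\ge d_i-e_j$. If $d_j\le d_i$, the Lipschitz property gives $B(d_j)-P\ge d_j-e_j$, contradicting $x_j>0$. So $d_j>d_i$. If $d_i\ge r_j$, adding $[d_i,d_j)$ satisfies~\eqref{eq:demand}, and hence $s_j\ge d_i$. If $d_i<r_j$, this is trivial. It follows, also when $Z$ was empty, that after processing $I_j$ we have
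\[
S_j=B(d_j)-P=d_j-e_j\le l_j .
\]

(b) If no trusted interval precedes $I_j$, then $e_j=r_j$ and we are done. Otherwise let $d^*$ be the deadline of the last one. The trusted intervals are feasible, so $H(r_j)\ge P-(d^*-r_j)^+$. Thus $d_j-S_j=e_j\le\max\{r_j,d^*\}$. No later trusted interval starts before this time.
\end{proof}

\begin{lemma}\label{lem:inside}
If a trusted interval is active at $t$, then the load at $t$ is at most $c_\Delta$.
\end{lemma}
\begin{proof}
Let $J=[r,d)$ be this interval, with length $l$ and weight $1+y$. Unless stated otherwise, $Z$ and $B$ refer to the moment when all intervals released by time $t$ have been processed. Among these intervals, call an ordinary one \emph{old} if it arrived before $J$, and \emph{new} otherwise. Old intervals were processed in the trust phase, while new ones may belong to either phase. Trusted intervals are disjoint, so $b$ has not changed since $J$ was processed.

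Let $z^*$ be the leftmost point owned by a new interval. If there is none, let $z^*=\infty$ and $B(z^*)=A$. We bound the cost on the two sides of $z^*$ separately, in terms of
\[
G=B(z^*)-H(t).
\]

First we show that $z^*\ge d$. Let $B_J$ be the function $B$ just before $J$ was processed. By Lemma~\ref{lem:value}(a), a new interval $I_i$ has $h_i\le H(r_i)\le B_J(r)+r_i-r$. Therefore
\[
h_i+l_i\le B_J(r)+l+(d_i-d).
\]
After $J$ is processed, $B(u)\ge B_J(r)+l$ for all $u\ge r$. So~\eqref{eq:demand} already holds if $d_i\le d$, and otherwise adding $[d,d_i)$ suffices. Hence $z^*\ge d>t$. In particular, $G\ge B(t)-H(t)\ge0$.

\paragraph{Points from $z^*$ on.}
Let $z\in Z$ with $z\ge z^*$, and let $I_i$ be the last interval that claimed a point at or before $z$. Then $I_i$ is new, and $B(z)$ has not changed since $I_i$ was processed. At that moment, equality in~\eqref{eq:demand} gave $B(s_i)=h_i+s_i-r_i$. As $s_i\le z$, we obtain
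\[
B(z)\le h_i+z-r_i\le H(t)+z-r_i .
\]
The owner of $z$ is released no later than $r_i$. Its length is thus at least $z-r_i\ge B(z)-H(t)$. The function $B(z)-H(t)$ starts at $G$, grows at unit rate along $Z$, and stays at most $\Delta$ on these points. Their total cost is therefore at most
\begin{equation}\label{eq:right}
\psi(\Delta)-\psi(\min\{G,\Delta\}).
\end{equation}

\paragraph{Points before $z^*$.}
Let $\alpha$ be the measure of the points before $z^*$ that are owned by intervals active at $t$. All these owners are old. If $\alpha=0$, put $V=1$ and $p=0$. Otherwise let $I_j$ be the first of these owners, and put
\[
V=\max\{1,S_j\},\qquad p=(t-s_j)^+ .
\]
By Lemma~\ref{lem:order}(a), later old intervals of positive weight have later deadlines, so they are active too. Hence the points in question are exactly $Z\cap[s_j,z^*)$. The owner $I_i$ of such a point $z$ satisfies
\[
l_i\ge S_i\ge\max\{S_j,\ |Z\cap[s_j,z)|\}.
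\]
With $a=\alpha/V$, it follows that $a\le\alpha\le\Delta$, and that these points have total cost at most
\begin{equation}\label{eq:left}
\int_0^\alpha\frac{dw}{\max\{V,w\}}=\psi(a).
\end{equation}
Since $I_j$ owns $[s_j,d_j)$ and $t<\min\{d_j,z^*\}$, we have $p\le\alpha$ and $p\le d_j-s_j\le V$. Thus, also if $\alpha=0$,
\begin{equation}\label{eq:ap}
\alpha-p\ge(\alpha-V)^+\ge(a-1)^+ .
\end{equation}

The load at $t$ is at most $1+y$ plus~\eqref{eq:right} and~\eqref{eq:left}. It remains to prove that
\begin{equation}\label{eq:goal}
\psi(a)+y\le\psi(\min\{G,\Delta\}).
\end{equation}

\paragraph{Lower bounds on $G$.}
Let $K$ be $J$ or an earlier trusted interval, with release time $r_K$. Let $B_K$ be the function $B$ just before $K$ was processed, and let $\beta_K$ be the increase of $b$ since that moment. Lemma~\ref{lem:value}(a) gives $H(t)\le B_K(r_K)+t-r_K$. Of the points counted in $\alpha$, those before $r_K$ have measure at most $(p-(t-r_K))^+$. So $B(z^*)\ge B_K(r_K)+\beta_K+\alpha-(p-(t-r_K))^+$. Subtracting,
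\begin{equation}\label{eq:GK}
G\ge\beta_K+\alpha-\max\{p,\ t-r_K\}.
\end{equation}
For $K=J$ we have $\beta_J=(1+y)l$ and $t-r<l$. Together with~\eqref{eq:ap} and $l\ge1$, this yields
\begin{equation}\label{eq:G1}
G\ge(1+y)l+\min\{\alpha-p,\ \alpha-l\}\ge a+yl .
\end{equation}

We now prove~\eqref{eq:goal} by distinguishing three cases.
\begin{itemize}
\item \textbf{Case 1: $y=0$.} The claim follows from $a\le\min\{G,\Delta\}$.

\item \textbf{Case 2: $a+yl\le l$.} The slope of $\psi$ on $[0,l]$ is at least $1/l$. So $\psi(a)+y\le\psi(a+yl)$, and $a+yl\le\min\{G,\Delta\}$.

\item \textbf{Case 3: $y>0$ and $\xi:=a+yl-l>0$.}
Since $y<1$, we have $a>0$, so $I_j$ is defined. Let $Q$ be the total length of the trusted intervals that arrived after $I_j$ and before $J$. By Lemma~\ref{lem:value}(b), $S\ge\kappa P$ just before $I_j$, and $S=\kappa P$ just after $J$. In between, $S$ grows by at least $\alpha+yl$, and $P$ grows by $Q+l$. Hence
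\begin{equation}\label{eq:Q}
\alpha+yl\le\kappa(Q+l).
\end{equation}
The left side exceeds $l$, so $Q>0$. Thus the last trusted interval $J'=[r',d')$ before $J$ exists and arrived after $I_j$. Let $l'$ be its length, and let $\tau=t-d'\ge0$. By Lemma~\ref{lem:order}(b), the disjoint intervals counted in $Q$ lie in $[d_j-S_j,d')$. Since $d_j>t$, we get
\begin{equation}\label{eq:V}
V\ge Q+\tau,\qquad Q\ge l'\ge1 .
\end{equation}
From~\eqref{eq:Q}, \eqref{eq:V} and $y\le\kappa$, we obtain $a\le\kappa+(\kappa-y)l$. Equivalently,
\[
\xi\le\kappa-(1-\kappa)l=\frac{\Delta-l}{\Delta+1}<1 .
\]
The tangent to $\psi$ at $l$ gives $\psi(a)+y\le\psi(l)+\xi/l$. We have $\xi/l\le1-l/\Delta\le\ln(\Delta/l)$. We also have $\xi/l\le\ln(1+2\xi/l)$, because $v\le\ln(1+2v)$ on $[0,1]$. Therefore
\[
\psi(a)+y\le\psi(\min\{l+2\xi,\ \Delta\}),
\]
and it suffices to show that $G\ge l+2\xi$.

Put $\varepsilon=(1-y)l\ge0$ and $\delta=2a-\varepsilon-l$. Then $\xi=a-\varepsilon$, and the goal becomes $G\ge(1+y)l+\delta$. From $\xi<1\le l$ and~\eqref{eq:Q}, we have
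\[
\delta\le a,\qquad \delta\le2a-1-\varepsilon,\qquad \alpha\le Q+\varepsilon .
\]

Suppose first that $\tau>1$ and $\delta\le0$. Then $V\ge2$, so $\alpha-l\ge2a-l\ge\delta$. Also $\alpha-p\ge0\ge\delta$. The goal follows from the first inequality in~\eqref{eq:G1}.

Otherwise $\tau\le1$ or $\delta>0$. We apply~\eqref{eq:GK} to $K=J'$. Since $\beta_{J'}\ge l'+(1+y)l$ and $t-r'=l'+\tau$, it gives
\[
G\ge(1+y)l+\min\{\alpha-p+l',\ \alpha-\tau\}.
\]
By~\eqref{eq:ap}, $\alpha-p+l'\ge a\ge\delta$. By~\eqref{eq:V}, $\alpha-\tau\ge aQ-(1-a)\tau$. If $\tau\le1$, this is at least $\min\{a,2a-1\}\ge\delta$. If $\delta>0$, then $2a>1+\varepsilon$, and so
\[
a(Q+\tau)\le\alpha\le Q(1+\varepsilon)<2aQ .
\]
Thus $\tau<Q$, and $aQ-(1-a)\tau\ge Q\min\{a,2a-1\}\ge Q\delta\ge\delta$. In both situations $G\ge(1+y)l+\delta$.
\end{itemize}
This establishes~\eqref{eq:goal}, and with it the lemma.
\end{proof}

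Lemmas~\ref{lem:outside} and~\ref{lem:inside} allow us to apply Lemma~\ref{lem:round} with $c=c_\Delta$. By Lemma~\ref{lem:value}, the resulting randomized algorithm has the following guarantee.

\begin{theorem}\label{thm:corner}
After rounding, \tac\ is $c_\Delta$-robust and $\frac{c_\Delta}{1+\kappa}$-consistent.
\end{theorem}

\subsection{Lower Bound}

\begin{lemma}\label{lem:lb}
Every $C$-consistent and $R$-robust algorithm, even with predictions $\predI$, satisfies $R\ge c_\Delta$ and
\[
\frac1C\le1-\frac1R\Big(\ln\Delta+\frac1{\Delta+1}\Big).
\]
\end{lemma}
\begin{proof}
Fixing any prediction yields an $R$-competitive algorithm, so $R\ge c_\Delta$ by Corollary~\ref{cor:classic}.

\paragraph{Predicted Instance $\predI$.}
Let $\ell_s=\Delta^{s/q}$ for $s=1,\dots,q$. The predicted instance is
\[
[0,\ell_1),\ \dots,\ [0,\ell_q),\quad[0,1),\quad[1,1+\Delta).
\]
Its last two intervals form an optimal solution, of value $1+\Delta$. Let $x_s$ be the probability that the algorithm accepts $[0,\ell_s)$ on this input. Let $X=\sum_sx_s$ and $N(u)=\sum_{s:\,\ell_s\le u}x_s\ell_s$.

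\paragraph{Adversarial Instances.}
The input may end after $[0,\ell_s)$, so robustness requires $N(\ell_s)\ge\ell_s/R$ for every $s$. Suppose instead that the input equals $\predI$. Each of the first $q$ intervals intersects all other intervals, so the expected value is at most $N(\Delta)+(1-X)(1+\Delta)$. By~\eqref{eq:abel}, $X=\int_1^\Delta N(u)u^{-2}\,du+N(\Delta)/\Delta$. Consistency thus requires
\[
\frac1C\le1-\int_1^\Delta N(u)\,\frac{du}{u^2}-\frac{N(\Delta)}{\Delta(\Delta+1)}
\le1-\frac{(q-1)(1-\Delta^{-1/q})}{R}-\frac1{R(\Delta+1)} .
\]
As $q\to\infty$, the term $(q-1)(1-\Delta^{-1/q})$ tends to $\ln\Delta$.
\end{proof}

\section{Optimal Trade-offs}

\subsection{Consistency and Robustness}

For $R\ge c_\Delta$, let $\lambda=1-c_\Delta/R$. The algorithm $\alg_R$ flips one coin at the start. With probability $\lambda$ it runs \trust, and otherwise it runs the rounded \tac.

\begin{theorem}\label{thm:main}
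Let $\Delta>1$ and $1\le C,R<\infty$. Under either prediction model, a $C$-consistent and $R$-robust randomized algorithm for lengths in $[1,\Delta]$ exists if and only if
\[
R\ge2+\ln\Delta\qquad\text{and}\qquad\frac1C+\frac1R\Big(\ln\Delta+\frac1{\Delta+1}\Big)\le1 .
\]
In that case, $\alg_R$ is such an algorithm.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:lb}. By Theorem~\ref{thm:corner}, $\alg_R$ always obtains at least a $(1-\lambda)/c_\Delta=1/R$ fraction of the optimum. Under accurate predictions, the fraction is at least
\[
\lambda+\frac{1+\kappa}R=1-\frac{c_\Delta-1-\kappa}{R}=1-\frac1R\Big(\ln\Delta+\frac1{\Delta+1}\Big)\ge\frac1C.\qedhere
\]
\end{proof}

The algorithm is invariant under scaling, so it only needs a bound on the ratio of the lengths. Randomization is essential. A deterministic algorithm with finite robustness must accept the first interval, and the instance of Lemma~\ref{lem:lb} then forces consistency at least $1+\Delta$.

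\subsection{Smoothness}

\begin{proposition}\label{prop:smooth}
For $R\ge c_\Delta$ and $\lambda=1-c_\Delta/R$, the algorithm $\alg_R$ satisfies
\[
\E[|\alg_R|]\ge\Big(\lambda\,(1-\eta)+\frac1R\Big)\cdot|\opt|
\]
for all instances and predictions $\predO$. No algorithm satisfies this with a larger value of $\lambda$.
\end{proposition}
\begin{proof}
The guarantee follows from Theorem~\ref{thm:corner} and $|\trust|=(1-\eta)|\opt|$. Suppose that an algorithm achieves it with some $\lambda'\ge0$. Always give it the prediction $\hat o_1=1$ and $\hat o_j=0$ for $j>1$. Then $|\trust|\ge1$. So Lemma~\ref{lem:stair} applies with $\varphi(\ell)=\lambda'+(1+\ell)/R$ for $\ell\le\Delta$ and $\varphi(\ell)=0$ otherwise. It yields $\lambda'+c_\Delta/R\le1$.
\end{proof}

\subsection{Additive Guarantees}

Theorem~\ref{thm:main} rules out $1$-consistency with finite robustness. It becomes possible with an additive term, as in~\cite{ASSS}. The next proposition extends their bound for two distinct lengths to all instances, using a small variant of \textsc{Trust-and-Switch}.

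\begin{proposition}\label{prop:additive}
Every $\theta$-competitive algorithm yields a $1$-consistent algorithm with
\[
|\opt|\le\max\{\theta,2\}\cdot\E[|\alg|]+k .
\]
In particular, $|\opt|\le(2+\ln\Delta)\cdot\E[|\alg|]+k$ is achievable. For a $1$-consistent algorithm, the coefficient of $k$ cannot be reduced, whatever the factor. The factor $2+\ln\Delta$ cannot be reduced, whatever the additive constant.
\end{proposition}
\begin{proof}
In the trust phase, accept exactly the predicted intervals, call them trusted, and let $P$ be their total length. Leave this phase on the arrival of $I_j$ if~\eqref{eq:test} holds. Also leave it if $\hat o_j=1$ and some feasible subset of $\{I_1,\dots,I_j\}$ with deadlines at most $d_j$ has total length above $P+l_j$. By the exchange argument of Lemma~\ref{lem:value}(c), neither happens under accurate predictions. From $I_j$ on, reject all intervals that start before the deadline of the last trusted interval $J$, if there is one. Pass all others to the $\theta$-competitive algorithm.

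Let $P$ now denote its final value. Take an optimal solution for the intervals that are not passed on, and let $I_i$ be its last interval. Its value is at most $F(r_i)+k$. If $I_i$ was processed in the trust phase, then $F(r_i)\le P$. Otherwise $r_i\in J$, and a feasible set that ends by $r_i$ splits into two parts. The intervals that arrived up to $J$ have total length at most $P$, by the test at $J$. The later ones lie inside $J$, so they also have total length at most $P$. In either case the value is at most $2P+k$. Adding the guarantee for the intervals that are passed on proves the upper bound.

For the additive term, consider the accurately predicted instance $[0,\Delta),[0,1),[1,1+\Delta)$. A $1$-consistent algorithm rejects the first interval with probability one. If the input ends there, then $|\opt|=k$ and $\E[|\alg|]=0$.

For the factor, let $R<R'<c_\Delta$, and let all predicted bits be $0$. After any fixed input, the behavior of the algorithm on a later, disjoint block of intervals is itself a randomized online algorithm. By Corollary~\ref{cor:classic}, on some block it obtains less than a $1/R'$ fraction of the optimum. Appending such blocks repeatedly makes $|\opt|-R\cdot\E[|\alg|]\ge(1-R/R')\,|\opt|$ arbitrarily large.
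\end{proof}

\section{Conclusion}

We determined the optimal randomized guarantees for irrevocable online interval scheduling, for known and unknown $\Delta$ and on any number of machines. On one machine, we determined the exact trade-off between consistency and robustness. One predicted bit per interval is as useful as a prediction of the entire input, and accurate predictions improve the ratio by a factor of $2-\frac1{\Delta+1}$ before any robustness is given up.

Two questions remain. We do not know whether the same frontier holds on several machines, because the routing of Lemma~\ref{lem:machines} need not preserve the accuracy of a prediction. Moreover, Proposition~\ref{prop:smooth} is optimal among affine guarantees, and it would be interesting to characterize all achievable functions of the error.

\end{document}
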